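# The Limits of Provably Invincible Attacks on Reinforcement Learning Systems: An Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly poisoning the transition kernel that a reinforcement learning (RL) agent sees in training causes regret even when the agent knows the attack. Lu, Lai and Xu introduced this model together with a lower bound on the regret, a planning algorithm for the victim, and a rate-distortion rule for choosing the attack. Each of the three can be off by an arbitrarily large factor. In this paper, we determine how far they can be improved in polynomial time. With $A$ actions and discount factor $\gamma$, linear programming solves all three tasks within a factor $A/(1-\gamma^2)$, for any number of states and kernels. Under the Unique Games Conjecture, this factor is exactly optimal for every $A\ge2$ and every $\gamma$. A better planner or attack would give P = NP, and a tighter efficiently verifiable lower bound would give NP = coNP. Without the conjecture, the same conclusions hold below $\lfloor A/2\rfloor/(1-\gamma^2)$ for $A\ge4$. We also show that for boundedly many kernels and $A\geq3$, the threshold is $1/(1-\gamma)$.

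## 1 Introduction

RL systems are often trained in environments that an adversary can alter. To assess such a system, one needs to know how much damage an attack can do, how much of that damage can be proved, and how well the victim can respond.

Lu, Lai and Xu [1] study these questions when the transition kernel $X$ of a Markov decision process (MDP) is random. The attacker shows the victim a random substitute $Y$. The victim chooses a policy from its posterior, and its regret under each kernel is measured at the worst starting state. They bound the regret through Fano's inequality, plan by an extension of policy iteration, and choose the attack by minimizing $I(X;Y)$ under a budget. They leave better planning algorithms as future work.

However, none of these methods comes within any fixed factor of the optimum, even with two actions (Section 7). It is therefore natural to ask what factor an efficient method can guarantee.

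A navigation example shows where the difficulty lies. A vehicle is programmed for a site that has one of many possible faults. At each junction, every available turn is a mistake under some fault. Only the worst starting point counts for each fault, so the designer should concentrate the mistakes on a few unlikely faults. This is a covering problem, and it costs a factor $A$. The designer must also keep the vehicle from returning to a junction and repeating its mistake. A mistake repeated every second step costs a factor $1+\gamma^2+\gamma^4+\cdots$.

In this paper, we prove that these two obstacles can be imposed together and that their product is the exact answer. The following table applies to planning, to certifying regret, and to designing the attack.

| Setting | Ratio achieved | Every smaller ratio than this is hard |
|---|---|---|
| $A\ge2$, assuming the Unique Games Conjecture (UGC) | $A/(1-\gamma^2)$ | $A/(1-\gamma^2)$ |
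| $A\ge4$, without the UGC | $A/(1-\gamma^2)$ | $\lfloor A/2\rfloor/(1-\gamma^2)$ |
| $A\ge3$, arbitrary fixed number of kernels, without the UGC | $1/(1-\gamma)$ | $1/(1-\gamma)$ |

Our relaxation looks two steps ahead. The lower bound shows that, in the worst case, nothing is gained by looking further or by any other efficient technique.

**Related works:** We discuss earlier work from three aspects.

(1) **Planning with uncertain kernels.** Maximizing a weighted sum of returns over several MDPs is NP-hard [2, 3], and Brown [4] also notes hardness of approximation. For minimax regret, Ahmed et al. [5] give an integer program, Rigter et al. [6] give multi-step surrogates, and Engelen et al. [7] study the complexity of exact optimization. These works fix the initial state or distribution. We know of no previous approximation ratio for the all-states Bayesian regret of [1]. The regret Bellman equation that we use is standard and appears in [6].

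(2) **Optimal attacks.** Rakhsha et al. [8] poison a kernel to induce a target policy. Shokri et al. [9] use a linear program to find the channel that maximizes an informed observer's loss. Their program has a constraint for each decision of the observer, which here means each of $A^S$ policies. Our attack program follows theirs, with a compact relaxation in place of these constraints.

(3) **Approximation and hardness.** Our rounding is the classical one for covering problems [10], and the factor $A$ is inherited from hypergraph vertex cover. We use the structured hardness theorems of Bansal and Khot [11] and of Guruswami and Lee [12]. Karthik and Minzer [13] recently proved optimal NP-hardness of vertex cover for hyperedges of size at least four. Our reduction also needs a coloring promise, so we do not use their theorem. The pruning argument in Section 5 comes from the theory of membership comparable sets [14, 15]. What is new here is the exact dependence on $\gamma$, the reduction that multiplies the two factors, and the matching result for attack design.

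## 2 Problem Formulation

We use the model of [1]. An MDP $(\mathcal S,\mathcal A,X,r,\gamma)$ has $S$ states, $A\ge2$ actions, a known reward $r(s,a,s')\in[0,1]$ and a discount factor $\gamma\in[0,1)$. The kernel $X$ is drawn once from a prior $p$ on a finite set $\Omega(X)$. A *policy* is a map $\pi:\mathcal S\to\mathcal A$. Under kernel $x$, its value function is $V^\pi_x$, and the optimal value functions are $V_x^*$ and $Q_x^*$. We write

$$h=\frac1{1-\gamma},\qquad \kappa=\frac1{1-\gamma^2}.$$

All numbers are rational, all kernels are listed in the input, and algorithms are deterministic.

**Attack setting.** An attack is a channel $P(y|x)$ from $\Omega(X)$ to a finite set $\Omega(Y)$ of kernels. It is *feasible* if $\mathbb E\,C(X\to Y)\le B$, for a given cost table $C$ and budget $B$. We assume that some attack is feasible. The victim knows $p$ and $P$, observes $Y$, and chooses a policy.

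**Definition:** (Regret) The *loss* of $\pi$ under $x$ is $\ell(x,\pi)=\|V_x^*-V_x^\pi\|_\infty$. For nonnegative weights $w$ on $\Omega(X)$, let

$$R(w)=\min_\pi\sum_x w(x)\,\ell(x,\pi).$$

The regret caused by an attack is $R(P)=\sum_yR(w_y)$, where $w_y(x)=p(x)P(y|x)$. Let $R^*$ be its maximum over feasible attacks.

**Definition:** (Ratio) Let $c\ge1$.

- A *planner* has ratio $c$ if, given $w$, it returns $\pi$ with $\sum_xw(x)\ell(x,\pi)\le cR(w)$.
- An *attack algorithm* has ratio $c$ if it returns a feasible $P$ with $R(P)\ge R^*/c$.
- A *certification scheme* is a polynomial-time verifier that accepts a proof of the claim "$R(w)\ge b$" only if the claim is true. It has ratio $c$ if every claim with $b\le R(w)/c$ has an accepted proof of polynomial length.

Every efficiently computable lower bound on $R(w)$ gives a certification scheme. Summing over $y$ then certifies $R(P)$. Conversely, $R(P)=R(p)$ when $Y$ is constant, so certifying the regret of attacks is the same task.

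## 3 Provable two-sided bound on regret

Let $g_x(s,a)=V_x^*(s)-Q_x^*(s,a)\ge0$ be the *gap* of action $a$. Gaps can be computed in polynomial time by solving each MDP separately. Let $Z$ be the set of arrays $z(s,a)\ge0$ with $\sum_az(s,a)=1$ for every $s$. We identify each policy with its indicator array in $Z$.

**Definition:** (Two-step relaxation) Let

$$F_x(z)=\max_{s,a}\Big\{z(s,a)g_x(s,a)+\gamma\sum_{s',a'}x(s'|s,a)\,z(s',a')\,g_x(s',a')\Big\},\tag{1}$$

and let $L(w)=\min_{z\in Z}\sum_xw(x)F_x(z)$.

The second term in (1) is not multiplied by $z(s,a)$. Hence $F_x$ is a maximum of $SA$ linear functions, and $L(w)$ is the value of a linear program of polynomial size. This term is charged even when action $a$ is not taken. The charge is valid because the loss also counts trajectories that start at $s'$.

**Theorem 3.1.** *Let $z$ attain $L(w)$, and let $\hat\pi(s)\in\arg\max_az(s,a)$. Then*

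$$L(w)\le R(w)\le\sum_xw(x)\ell(x,\hat\pi)\le\frac A{1-\gamma^2}\,L(w).$$

*In particular, planning and certification are possible in polynomial time with ratio $A/(1-\gamma^2)$.*

*Proof.* Fix $x$ and a policy $\pi$. Put $W=V_x^*-V_x^\pi$ and $g(s)=g_x(s,\pi(s))$, and let $x^\pi$ be the transition matrix of $\pi$. Subtracting the Bellman equations gives

$$W=g+\gamma x^\pi W=g+\gamma x^\pi g+\gamma^2(x^\pi)^2W.\tag{2}$$

Since $W\ge0$, we have $0\le g\le g+\gamma x^\pi g\le W$.

Consider the expression in braces in (1), evaluated at the array $\pi$. If $a=\pi(s)$, it equals $(g+\gamma x^\pi g)(s)\le W(s)$. If $a\ne\pi(s)$, it is at most $\gamma\|g\|_\infty\le\|W\|_\infty$. Thus $F_x(\pi)\le\ell(x,\pi)$, which proves $L(w)\le R(w)$.

Now take $\pi=\hat\pi$, so that $z(s,\pi(s))\ge1/A$ for every $s$. In (1), choose $a=\pi(s)$ and keep only the terms with $a'=\pi(s')$. This gives $\|g+\gamma x^\pi g\|_\infty\le AF_x(z)$. By (2),

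$$\|W\|_\infty\le AF_x(z)+\gamma^2\|W\|_\infty.$$

Therefore $\ell(x,\hat\pi)\le A\kappa F_x(z)$. Summing with weights $w$ proves the last inequality. The middle one is the definition of $R(w)$. ∎

The attacker can optimize the same bound.

**Theorem 3.2.** *There is a polynomial-time attack algorithm with ratio $A/(1-\gamma^2)$, for arbitrary costs and budgets.*

*Proof.* Index the linear functions in (1) by $j$, and write them as $\sum_{s,a}f_{x,j}(s,a)z(s,a)$. The minimax theorem gives

$$L(w)=\max_\lambda\ \sum_s\min_a\sum_{x,j}\lambda(x,j)f_{x,j}(s,a),$$

where the maximum is over $\lambda\ge0$ with $\sum_j\lambda(x,j)=w(x)$ for all $x$. Hence the following linear program in $(P,\lambda,\theta)$ maximizes $\sum_yL(w_y)$ over feasible attacks:

$$\begin{aligned}
\max\quad&\sum_{y,s}\theta_y(s)\\
\text{s.t.}\quad&\theta_y(s)\le\sum_{x,j}\lambda_y(x,j)f_{x,j}(s,a)&&\text{for all }y,s,a,\\
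&\sum_j\lambda_y(x,j)=p(x)P(y|x)&&\text{for all }x,y,\\
&\lambda\ge0,\quad P\text{ is a feasible attack}.
\end{aligned}$$

Let $P$ solve it, and let $w_y^*$ be the weights of an optimal attack. By Theorem 3.1,

$$R(P)\ge\sum_yL(w_y)\ge\sum_yL(w_y^*)\ge\frac{R^*}{A\kappa}.\qquad∎$$

## 4 Matching lower bound for planning and certification

We now show that Theorem 3.1 cannot be improved. Throughout Sections 4 and 5, we fix $A$ and $\gamma$ and work in either of two cases:

- $A\ge2$ and $k=A$, assuming the UGC [16];
- $A\ge4$ and $k=\lfloor A/2\rfloor$, with no assumption.

In both cases $k\ge2$.

**Theorem 4.1.** *Let $c<k/(1-\gamma^2)$. A polynomial-time planner with ratio $c$ implies $\mathrm P=\mathrm{NP}$. A certification scheme with ratio $c$ implies $\mathrm{NP}=\mathrm{coNP}$. Both statements hold even when all kernels are deterministic and the reward is a $\{0,1\}$-valued function of the next state.*

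*Proof.* We start from the following known result. A *cover* of a hypergraph is a set of vertices that meets every hyperedge.

> **Theorem 4.2** (Bansal and Khot [11]; Guruswami and Lee [12]). For every $\varepsilon>0$, a Boolean formula $\varphi$ can be mapped in polynomial time to a hypergraph $(N,E)$ and a probability distribution $\mu$ on $N$ with the following properties. Every hyperedge has between $2$ and $A$ vertices.
>
> - If $\varphi$ is satisfiable, then $N$ has a partition $N_0,N_1,\dots,N_k$ such that $\mu(N_0)\le\varepsilon$ and $N_0\cup N_i$ is a cover for each $i=1,\dots,k$.
> - If $\varphi$ is unsatisfiable, then every cover has measure at least $1-\varepsilon$.

For $k=A$, reference [11] gives an $A$-uniform hypergraph. In the satisfiable case it has $A$ disjoint classes of total measure at least $1-\varepsilon$, and each hyperedge has at most one vertex in each class. Let $N_0$ consist of the remaining vertices. A hyperedge that misses $N_0$ then meets every class.

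For $k=\lfloor A/2\rfloor$, reference [12] gives a $2k$-uniform hypergraph. In the satisfiable case it has a $k$-coloring in which every hyperedge contains every color, so we take $N_0=\emptyset$. In the unsatisfiable case it has no independent set of measure $\varepsilon$, which is the stated condition on covers.

**States and rewards.** Write each hyperedge $e$ as a list $(e_1,\dots,e_A)$ of all its vertices, with repetitions if necessary. Let $D=\lceil A^2/\varepsilon\rceil$, and let $q$ be the least prime with $q\ge D|E|^2$. Fix pairwise disjoint sets $U_{e,e'}\subseteq\mathbb F_q$ of size $D$, one for each $(e,e')\in E^2$.

There is an absorbing state $\top$. Each hyperedge has $q$ *left copies* and $q$ *right copies*, both indexed by $\mathbb F_q$, and these are the other states. At a copy of $e$, we say that action $a$ *names* the vertex $e_a$. A transition into a right copy pays $0$. Every other transition pays $1$.

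**Kernels.** A kernel is indexed by $(v,\sigma,\tau)$, where $v\in N$ and $\sigma,\tau$ are affine permutations of $\mathbb F_q$. We say that it lies *over* $v$.

For all hyperedges $e,e'$ containing $v$ and all $u\in U_{e,e'}$, link left copy $\sigma(u)$ of $e$ with right copy $\tau(u)$ of $e'$. The sets $U_{e,e'}$ are disjoint and $\sigma,\tau$ are bijections, so each state has at most one partner. At a linked state, an action that names $v$ moves to the partner. All other state-action pairs move to $\top$.

The distribution $w$ draws $v$ from $\mu$ and draws $\sigma,\tau$ uniformly, all independently. There are at most $|N|q^4$ kernels, so the construction takes polynomial time.

Different indices might describe the same kernel. To avoid this, add one state that each kernel sends to its own private copy of $\top$. This changes no loss.

**Losses.** Every copy of a hyperedge has an action that does not name $v$, so $V_x^*\equiv h$. The regret from a state is therefore the discounted number of entries into right copies. From a linked left copy, it is

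$$\begin{cases}0&\text{if this copy does not name }v,\\ 1&\text{if it names }v\text{ and its partner does not},\\ 1+\gamma^2+\gamma^4+\dots=\kappa&\text{if both name }v.\end{cases}\tag{3}$$

From a linked right copy, it is at most $\gamma$ times the regret from the partner. From all other states it is zero. In particular, every loss is at most $\kappa$.

**Satisfiable case.** For $i=1,\dots,k$, let $\pi_i$ name a vertex of $N_0\cup N_i$ at every left copy and a vertex of $N_0\cup N_{i+1}$ at every right copy, where $N_{k+1}=N_1$. This is possible because both sets are covers.

Let $x$ lie over $v\in N_j$ with $j\ge1$. If $i\ne j$, no left copy names $v$. If $i=j$, no right copy names $v$, because $k\ge2$. By (3),

$$\ell(x,\pi_i)\le\mathbf 1\{i=j\}.\tag{4}$$

Averaging over $i$, and bounding the loss over $N_0$ by $\kappa$, we obtain

$$R(w)\le\frac1k+\varepsilon\kappa.\tag{5}$$

**Unsatisfiable case.** Fix any policy $\pi$. It may act differently at different copies of a hyperedge. For each hyperedge, select a vertex named by at least $q/A$ of its left copies. The selected vertices form a cover $T_1$. The right copies give a cover $T_2$ in the same way. Hence $\mu(T_1\cap T_2)\ge1-2\varepsilon$.

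Fix $v\in T_1\cap T_2$. There are hyperedges $e,e'$ containing $v$, and sets $J_1,J_2\subseteq\mathbb F_q$ of size at least $q/A$, such that $v$ is named by the left copies of $e$ indexed by $J_1$ and the right copies of $e'$ indexed by $J_2$. Let

$$G=\big|\{u\in U_{e,e'}:\sigma(u)\in J_1,\ \tau(u)\in J_2\}\big|.$$

Over the random choice of $\sigma$ and $\tau$, we have $\mathbb EG\ge D/A^2\ge1/\varepsilon$.

For $u\ne u'$, the pair $(\sigma(u),\sigma(u'))$ is uniform over ordered pairs of distinct field elements. Both entries therefore lie in $J_1$ with probability at most $(|J_1|/q)^2$. The same holds independently for $\tau$ and $J_2$. Thus the indicators that sum to $G$ have nonpositive covariances, and $\operatorname{Var}G\le\mathbb EG$. Chebyshev's inequality gives

$$\Pr(G=0)\le\frac1{\mathbb EG}\le\varepsilon.$$

If $G>0$, both states of some linked pair name $v$, and the loss is $\kappa$ by (3). Since $\pi$ was arbitrary,

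$$R(w)\ge(1-2\varepsilon)(1-\varepsilon)\kappa\ge(1-3\varepsilon)\kappa.\tag{6}$$

**Conclusion.** We may take $c$ rational. Since $c<k\kappa$, we can choose $\varepsilon$ with

$$c\,(1/k+\varepsilon\kappa)<(1-3\varepsilon)\kappa.$$

The loss of a given policy can be computed in polynomial time. By (5) and (6), evaluating the output of a planner with ratio $c$ therefore decides satisfiability.

In a certification scheme with ratio $c$, the claim "$R(w)\ge(1-3\varepsilon)\kappa/c$" has a short accepted proof exactly when $\varphi$ is unsatisfiable. This puts unsatisfiability in NP. ∎

## 5 Matching lower bound for designing attacks

Theorem 4.1 does not by itself limit the attacker. An attacker might find a good channel without being able to evaluate it, and can hedge by dividing its budget among several targets. We show that neither helps.

**Theorem 5.1.** *Let $c<k/(1-\gamma^2)$. A polynomial-time attack algorithm with ratio $c$ implies $\mathrm P=\mathrm{NP}$. This holds even when the cost is a metric with values in $\{0,1,2\}$.*

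*Proof.* Choose a constant integer $M\ge2$ such that

$$c\Big(\frac1k+\frac{2\kappa}M\Big)<\Big(1-\frac3{M^2}\Big)\kappa.\tag{7}$$

**The instance.** Given formulas $\varphi_1,\dots,\varphi_M$, apply the construction of Section 4 to each, with $\varepsilon=1/M^2$. Call the results *blocks*, and join them at $\top$. A kernel of one block sends all states of the other blocks to $\top$. Its loss therefore depends only on the policy in its own block.

The prior chooses a block uniformly and then draws a kernel from that block's distribution. Let $y_0$ be the kernel that sends every state to $\top$, and let $\Omega(Y)=\Omega(X)\cup\{y_0\}$. The cost is the star metric centered at $y_0$:

$$C(x\to x)=0,\qquad C(x\to y_0)=1,\qquad C(x\to y)=2\ \text{ otherwise}.$$

The budget is $B=1/M$.

Run the attack algorithm, and let $P$ be its output. Let $m$ be a block that contributes least to the expected cost of $P$. Its contribution is at most $1/M^2$.

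**Claim:** *$\varphi_m$ is not the only unsatisfiable formula among $\varphi_1,\dots,\varphi_M$.*

Suppose it is. The attack that sends all of block $m$ to $y_0$ and changes nothing else is feasible. By (6),

$$R^*\ge\frac1M\Big(1-\frac3{M^2}\Big)\kappa.\tag{8}$$

To bound $R(P)$, we describe a random choice of policy for each observation $y$. The best policy for $y$ does at least as well as this average. Call a kernel *regular* if it belongs to a block other than $m$ and lies over a vertex outside that block's set $N_0$.

- In each block other than $m$, use $\pi_i$ with $i$ uniform in $\{1,\dots,k\}$. If $y$ is a regular kernel of this block and lies over $N_j$, instead draw $i$ uniformly from $\{1,\dots,k\}\setminus\{j\}$.
- In block $m$, use an optimal policy for $y$ if $y$ belongs to this block, and any policy otherwise.

There are three contributions to the regret.

1. Let $x$ be regular. By (4), its expected loss is $0$ if $y=x$, at most $1/k$ if $y=y_0$, and at most $1/(k-1)\le2/k$ otherwise. In every case it is at most $C(x\to y)/k$. Regular kernels thus contribute at most $B/k$.
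2. The other kernels outside block $m$ have total prior probability at most $\varepsilon$. They contribute at most $\kappa/M^2$.
3. A kernel $x$ of block $m$ has loss $0$ if $y=x$, and at most $\kappa\le\kappa\,C(x\to y)$ otherwise. These kernels contribute at most $\kappa/M^2$.

Therefore

$$R(P)\le\frac1M\Big(\frac1k+\frac{2\kappa}M\Big).$$

By (7) and (8), $R(P)<R^*/c$. This contradiction proves the claim.

**Deciding satisfiability.** Given a formula $\psi$, we maintain a list of restrictions of $\psi$ such that $\psi$ is satisfiable if and only if some member of the list is. Start with $\psi$ alone. For each variable in turn, replace every member by its two restrictions, and then prune as follows.

While the list has at least $M$ members, take any $M$ of them, say $\psi_1,\dots,\psi_M$. Put $\varphi_i=\bigvee_{j\ne i}\psi_j$, compute $m$ as above, and delete $\psi_m$.

If $\psi_m$ were the only satisfiable formula among these $M$, then $\varphi_m$ would be the only unsatisfiable formula among the $\varphi_i$. The claim excludes this, so the deletion preserves the invariant.

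The list always has fewer than $2M$ members, so the procedure takes polynomial time. At the end every member is a constant, which decides $\psi$. ∎

## 6 Planning and attacks with few kernels

The preceding constructions use many kernels, whereas the experiments in [1] use only a few. For boundedly many kernels the threshold changes, and the UGC is not needed.

**Theorem 6.1.**

*(a) For every fixed $K$, planning, certification and attack design are possible in polynomial time with ratio $1/(1-\gamma)$ on instances with $|\Omega(X)|\le K$.*

*(b) Fix $A\ge3$, $\gamma$, and $1\le c<1/(1-\gamma)$. There is a $K$ for which, on instances with $|\Omega(X)|\le K$, a polynomial-time planner or attack algorithm with ratio $c$ implies $\mathrm P=\mathrm{NP}$, and a certification scheme with ratio $c$ implies $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* (a) Enumerate the at most $(SA)^K$ vectors $(t_x)_x$ in which each $t_x$ is one of the gaps $g_x(s,a)$. For each vector, check whether every state $s$ has an action $a$ with $g_x(s,a)\le t_x$ for all $x$. If so, add one policy made of such actions to a list $\Pi$.

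For any policy $\pi$, the vector $t_x=\max_sg_x(s,\pi(s))$ passes this check, and $t_x\le\ell(x,\pi)$ by (2). Again by (2), the corresponding $\pi'\in\Pi$ satisfies

$$\ell(x,\pi')\le h\,t_x\le h\,\ell(x,\pi)\qquad\text{for all }x.$$

Let $R_\Pi(w)$ be the least weighted loss over $\Pi$. Then $R(w)\le R_\Pi(w)\le hR(w)$. This gives the planner and the lower bound $R_\Pi(w)/h$.

Each $R_\Pi(w_y)$ is a minimum of polynomially many linear functions of $P$, so maximizing $\sum_yR_\Pi(w_y)$ is a linear program. Its solution satisfies $R(P)\ge\sum_yR_\Pi(w_y)/h\ge R^*/h$.

(b) Satisfiability is NP-complete for CNF formulas in which each clause has two or three distinct variables and each variable occurs at most three times [17]. The clause-variable graph of such a formula is bipartite with maximum degree at most three. By Kőnig's edge-coloring theorem, its edges split into three matchings, which can be found in polynomial time.

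We use $n\ge3$ equally likely kernels, where $n$ is a constant. For each set of three kernels, make a copy of the graph and assign one of its matchings to each of the three. The states are the vertices of all copies, together with an absorbing state $\top$. Actions at a clause name its literals, and actions at a variable name the two truth values, with repetitions if necessary.

Consider an edge assigned to kernel $x$, and the literal that it represents. Under $x$, an action at the clause that names this literal moves to the variable. An action at the variable that falsifies this literal moves to the clause. All other state-action pairs move to $\top$. A transition into $\top$ pays $1$, and every other transition pays $0$. Each state lies on at most one edge assigned to $x$, so it has an action leading to $\top$. Hence $V_x^*\equiv h$. As before, we may assume that the kernels are distinct.

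If the formula is satisfiable, let the policy follow a satisfying assignment and name a true literal at every clause. No edge is then traversed in both directions, so the loss is at most $1$ under every kernel.

If the formula is unsatisfiable, then under any policy every copy has a clause that names a false literal. This creates a cycle with zero reward, and hence loss $h$, under one of the three kernels of that copy. The kernels with loss $h$ thus meet every set of three kernels, so there are at least $n-2$ of them.

The regret is therefore at most $1$ in the first case and at least $(1-2/n)h$ in the second. For large $n$, the statements on planning and certification follow as in Theorem 4.1.

For attack design, repeat the proof of Theorem 5.1 with these blocks, first converting each $\varphi_i$ to the restricted form. Replace the cost $2$ by $h$; here we do not require a metric. On seeing $y_0$, the victim uses the satisfying policies in all blocks other than $m$. On seeing any other $y$, it uses an optimal policy for $y$. The loss is at most $C(x\to y)$ outside block $m$ and at most $h\,C(x\to y)$ inside it. If $\varphi_m$ is the only unsatisfiable formula, then

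$$R(P)\le\frac1M\Big(1+\frac hM\Big),\qquad R^*\ge\frac1M\Big(1-\frac2n\Big)h.$$

For large constants $M$ and $n$, this gives $R(P)<R^*/c$. The claim and the pruning argument therefore apply, with $K=Mn$. ∎

## 7 Examples for the Fano bound, policy iteration and the rate-distortion attack

We finally show that the three methods of [1] have no finite ratio, for $A=2$ and any $\gamma$.

All three examples have states $1,\dots,n$ and two further states $d$ and $\top$. At state $s\le n$, action $a$ leads to $d$ with a prescribed probability $g_x(s,a)$ and pays $0$ in that event. Otherwise it leads to $\top$ and pays $1$. Unspecified values of $g_x$ are zero. From $d$ and $\top$, both actions lead to $\top$, and only action 1 pays $1$.

It suffices to consider policies that use action 1 at $d$ and $\top$. In each example, every state has an action with $g_x(s,a)=0$. Hence these probabilities are the gaps, and $\ell(x,\pi)=\max_{s\le n}g_x(s,\pi(s))$. Let $0<\eta\le1/2$.

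**(1) The regret bound.** Theorem 3.1 of [1] gives $R\ge\epsilon P_e$, where $P_e$ is the optimal error probability for decoding $X$, and every suboptimal policy has loss greater than $\epsilon$.

Take two equally likely kernels and $Y$ independent of $X$. At state 1, the kernels prefer different actions, and the wrong action has gap $1$. At state 2, action 2 has gap $\eta$ under both. Then $R=1/2$, while $\epsilon P_e<\eta/2$.

**(2) Policy iteration.** The algorithm of [1] acts greedily on posterior-averaged Q-values. In these examples it settles, after two iterations, on the actions with least average gap.

Take kernels $x_0,\dots,x_n$, with weight $2/(n+2)$ on $x_0$ and $1/(n+2)$ on each of the others. At state $s$, action 1 has gap $1$ under $x_s$, and action 2 has gap $1$ under $x_0$. The algorithm chooses action 1 at all $n$ states and has regret $n/(n+2)$. Choosing action 2 at all of them gives regret $2/(n+2)$.

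**(3) The rate-distortion attack.** Index four equally likely kernels by two independent bits, and let $\Omega(Y)=\Omega(X)$. Bit $j$ gives the correct action at state $j$. The wrong action has gap $1$ at state 1 and gap $\eta$ at state 2. Changing the first bit costs $2$, changing the second costs $1$, costs add, and $B=\eta$.

If an attack changes bit $j$ with probability $d_j$, then

$$I(X;Y)\ge2\log2-H(d_1)-H(d_2),$$

with equality for independent symmetric flips. Here $H$ is the binary entropy. Every rate-distortion attack therefore maximizes $H(d_1)+H(d_2)$ subject to $2d_1+d_2\le\eta$. The Lagrange condition gives

$$\frac{d_1}{1-d_1}=\Big(\frac{d_2}{1-d_2}\Big)^2\le4\eta^2.$$

A victim that trusts $Y$ has regret at most $d_1+\eta d_2\le5\eta^2$. In contrast, flipping only the first bit with probability $\eta/2$ is feasible and forces regret at least $\eta/2$.

Letting $\eta\to0$ or $n\to\infty$ makes each ratio unbounded.

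## 8 Conclusion

We have determined how well one can plan, certify regret and design attacks efficiently in the random-kernel poisoning model. Under the UGC, all three tasks have threshold $A/(1-\gamma^2)$, attained by a relaxation that looks two steps ahead. For boundedly many kernels and $A\ge3$, the threshold is $1/(1-\gamma)$.

There are three limitations. Without the UGC, our general lower bound loses a factor of about two and requires $A\ge4$. Theorem 6.1 does not determine the best ratio for a particular number of kernels, such as two. Finally, the results concern deterministic stationary policies, as in the formulation of [1], and we have not determined the thresholds for randomized or history-dependent policies.
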